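# On evaluating monotone decision trees in few parallel rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a monotone boolean function with a decision tree of size $s$ can be evaluated without error on a uniformly random input in $O(\sqrt{\log s}\,\log\log s)$ expected rounds, reading at most $\lceil\log_2 s\rceil$ variables per round. If error $1/4$ is allowed and $W$ variables may be read per round, where $(\log_2 s)^4\le W\le 2^{\sqrt{\log_2 s}}$, then the hardest such function takes $\Theta(\sqrt{\log s}/\log W)$ rounds. Without monotonicity the answer is $\Theta(\log s/\log W)$.

## 1 Decision trees and rounds

Fix $s\ge 2$ and put $L=\log_2 s$. We say that $f\colon\{-1,1\}^n\to\{-1,1\}$ *has size $s$* if it is computed by a decision tree with at most $s$ leaves. No variable is repeated along a path of the tree. Restrictions of $f$ also have size $s$, and they are monotone if $f$ is.

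**Rounds:** An algorithm of *width $W$* knows $f$ and must evaluate it on an unknown, uniformly random input $x$. In each round it names at most $W$ variables and is told their values. It may toss coins, and computation is free.

Following the tree takes at most $L$ rounds on average. Reading several levels of the tree at once saves a factor of order $\log W$, and for general $f$ and $W\ge L$ this is the best possible (Theorem 3). O'Donnell and Servedio [OS04] proved that monotonicity lowers the bound on the average sensitivity of $f$ from $L$ to $\sqrt L$. We ask whether it does the same for the number of rounds. Theorem 1 shows that it does, up to a factor $O(\log L)$, even if no error is allowed.

**Biased inputs:** For $b\in(-1,1)^n$ let $\mathbf E_b$ refer to independent bits with means $b_i$. We identify $f$ with its multilinear extension, so that $f(b)=\mathbf E_b[f(x)]$. If $f$ is monotone then every partial derivative $\partial_i f$ is nonnegative on $[-1,1]^n$. The influences are $\mathrm{Inf}_i(f)=\mathbf E_0|\partial_i f(x)|=\sum_{S\ni i}\hat f(S)^2$, and their sum $\mathrm I(f)$ is the average sensitivity.

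Fix a tree for $f$ with at most $s$ leaves, and let $P$ be the path taken by $x$. Write
$$\delta_i=\Pr_b[x_i\text{ is read on }P],\qquad w_i=1-b_i^2,$$
and let $H(b_i)$ be the entropy of $x_i$ in bits. By the chain rule the entropy of $P$ is $\sum_i\delta_iH(b_i)$. Since $H(b_i)\ge w_i$, we get
$$\sum_i\delta_iw_i\le\sum_i\delta_iH(b_i)\le L.\tag{1}$$
Taking $b=0$ gives $\mathrm I(f)\le L$, because a variable whose flip changes $f(x)$ must lie on $P$.

We will also use the inequality of O'Donnell, Saks, Schramm and Servedio [OSSS05, Section 3.3]. It says that for every $\varphi\colon\{-1,1\}^n\to\mathbb R$,
$$\mathbf{Cov}_b[f,\varphi]\le\sum_i\delta_iw_i\,\mathbf E_b|\partial_i\varphi(x)|.\tag{2}$$
For monotone $f$ and $\varphi=f$ this reads
$$1-f(b)^2\le\sum_i\delta_iw_i\,\partial_if(b).\tag{3}$$

Call a smooth curve $b(t)$ in $(-1,1)^n$ *slow* if $|b_i'(t)|\le w_i(t)$ for all $i$ and $t$. The first part of the next proposition is the argument of [OS04, OS07], carried out along such a curve.

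**Proposition 1** *Let $f$ have size $s$ and let $b(t)$ be slow.*

1. *We have $|\frac{d}{dt}f(b(t))|\le\sqrt L$.*
2. *Let $U$ be a closed interval of length $1/(4\sqrt L)$, and let $\kappa>0$ satisfy $\kappa w_i(t)\le 2H(b_i(t))$ for all $i$ and all $t\in U$. Then*
$$\sum_i\max_{t\in U}\delta_i(t)w_i(t)\le 4L/\kappa.$$

**Proof:** A path $P$ has probability $\prod_{i\in P}(1+b_ix_i)/2$. The logarithmic derivative of this probability with respect to $t$ is
$$Z=\sum_{i\in P}\frac{b_i'\,(x_i-b_i)}{w_i}.$$
Hence $\frac d{dt}\mathbf E[\psi(P)]=\mathbf E[\psi(P)Z]$ for every fixed function $\psi$ of the path. Taken in the order of the path, the terms of $Z$ are martingale differences. So by (1),
$$\mathbf E[Z^2]=\sum_i\delta_i\frac{(b_i')^2}{w_i}\le\sum_i\delta_iw_i\le L.$$
Part 1 follows by Cauchy–Schwarz, taking $\psi$ to be the label of the leaf.

For part 2, fix $t\in U$ and put $B=2L/\kappa$ and $V=\sum_{i\in P}w_i$. By (1), $\mathbf E[V]\le B$. The same bound applies to every subtree. Thus, conditioned on reaching any node, the expected sum of the $w_i$ from that node onward is at most $B$. Expanding $V^2$ and conditioning on the earlier node of each pair gives $\mathbf E[V^2]\le 2B\,\mathbf E[V]\le 2B^2$.

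Now $\delta_i'=\mathbf E[\mathbf 1_{i\in P}Z]$ and $|w_i'|\le 2w_i$, so
$$\sum_i|(\delta_iw_i)'|\le\mathbf E\big[V|Z|\big]+2B\le B\sqrt{2L}+2B.$$
At the left endpoint of $U$ we have $\sum_i\delta_iw_i\le B$. Integrating over $U$ and using $L\ge1$, the sum of the maxima is at most $B(1+\frac{\sqrt2}4+\frac12)\le 2B$. □

**A potential:** A nonconstant monotone function has a critical bias, at which its mean crosses zero. Reading a variable of the true input replaces the bias of that variable by $0$. Our plan is to read variables that push the critical bias away from $0$, until the function becomes constant. For monotone $g$ of size $s$ we measure progress by
$$\Phi(g)=\int_{-3L}^{3L}\frac{g(\tanh t,\dots,\tanh t)-g(0,\dots,0)}{t}\,dt.$$
The integrand is nonnegative by monotonicity. It is at most $2/|t|$, and by Proposition 1 it is also at most $\sqrt L$. Therefore
$$0\le\Phi(g)\le 4+4\ln\big(\tfrac32L^{3/2}\big)\le 6(1+\ln L).\tag{4}$$

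For $J\subseteq[n]$ and $z\in\{-1,1\}^J$, let $g_z$ be $g$ with the variables in $J$ fixed to $z$. We continue to regard it as a function of $n$ variables.

**Proposition 2** *Let $g$ be monotone, nonconstant and of size $s$. There is a random set $J$ with $\mathbf E|J|\le L$ such that, for uniform $z\in\{-1,1\}^J$,*
$$\mathop{\mathbf E}_{J,z}[\Phi(g_z)]\le\Phi(g)-\frac1{64\sqrt L}.$$

**Proof:** We will put each $i$ in $J$ independently with probability $a_i$, for a suitable $a\in[0,1]^n$. Define
$$b_i(t)=(1-a_i)\tanh t,\qquad G_a(t)=g(b(t)).$$
The curve $b(t)$ is slow, and $G_a$ is nondecreasing. By multilinearity,
$$\Psi(a):=\mathop{\mathbf E}_{J,z}[\Phi(g_z)]=\int_{-3L}^{3L}\frac{G_a(t)-g(0,\dots,0)}{t}\,dt.$$
This is a polynomial in $a$ with $\Psi(0)=\Phi(g)$, and
$$\Psi(0)-\Psi(a)=\int_{-3L}^{3L}\frac{G_0(t)-G_a(t)}t\,dt,\qquad-\frac{\partial\Psi}{\partial a_i}=\int_{-3L}^{3L}\frac{\tanh t}{t}\,\partial_ig(b(t))\,dt.\tag{5}$$
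Both integrands in (5) are nonnegative everywhere, again by monotonicity.

We first locate the critical bias. The all-$1$ path of the tree has fewer than $s$ nodes and ends in a leaf labeled $1$. When every bit has mean $\tanh L$, the input leaves this path with probability at most $se^{-2L}<1/2$. Hence $G_0(L)>0$, and likewise $G_0(-L)<0$. Choose $t^*\in[-L,L]$ with $G_0(t^*)=0$. Replacing $g(x)$ by $-g(-x)$ leaves $\Psi$ unchanged, so we may assume $t^*\ge0$.

Put $\kappa=\max(1,t^*)$ and $\eta=1-\tanh t^*$. For $0\le\sigma\le1/4$ define
$$K_\sigma=\Big\{a\in\mathbb R^n:\ a_i\ge0\text{ and }a_i+\eta\le\eta e^{2\kappa\sigma}\text{ for all }i,\quad\sum_ia_i\le4L\sigma\Big\}.$$
Let $a\in K_\sigma$. If $\kappa=1$ then $a_i\le\sqrt e-1<1$. If $\kappa>1$ then $\eta\le2e^{-2\kappa}$, and so
$$a_i+\eta\le2e^{-3\kappa/2}<1.\tag{6}$$
In either case $a$ is a vector of probabilities with $\sum_ia_i\le L$.

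Consider the pairs $(\sigma,a)$ with $0\le\sigma\le1/4$, $a\in K_\sigma$ and
$$\Psi(a)\le\Psi(0)-\frac{\sigma}{16\sqrt L}.$$
They form a compact set containing $(0,0)$. Fix such a pair with $\sigma$ as large as possible. If $\sigma=1/4$ we are done. We are also done if $G_a(2\kappa)\le-1/4$. Indeed, in that case $G_0-G_a\ge1/4$ throughout $[\kappa,2\kappa]$, and (5) gives $\Psi(0)-\Psi(a)\ge(\ln2)/4$.

It remains to rule out the case $\sigma<1/4$ and $G_a(2\kappa)>-1/4$. Since $G_a(t^*)\le G_0(t^*)=0$, there is some $t_0\in[t^*,2\kappa]$ with $-1/4\le G_a(t_0)\le0$. Let
$$U=\Big[t_0,\ t_0+\frac1{4\sqrt L}\Big]\subseteq[t^*,3\kappa]\subseteq[0,3L].$$
By part 1 of Proposition 1, $|G_a|\le1/4$ on $U$. For $t\in U$ we also have $1-b_i(t)\le a_i+\eta$.

We check that $\kappa w_i\le2H(b_i)$ on $U$. For $\kappa=1$ this follows from $w_i\le H(b_i)$. For $\kappa>1$, put $p=(1-b_i)/2$. Then (6) gives $p\le e^{-3\kappa/2}$, and
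$$H(b_i)\ge p\log_2(1/p)\ge2\kappa p\ge\kappa w_i/2.$$

Now set $v_i=\max_{t\in U}\delta_i(t)w_i(t)$, where the $\delta_i$ refer to a tree for $g$ with at most $s$ leaves. Part 2 of Proposition 1 gives $\sum_i\kappa v_i\le4L$. Moreover $v_i\le2(a_i+\eta)$, because $w_i\le2(1-b_i)$. Thus, for $0<\zeta\le1/4-\sigma$,
$$a_i+\zeta\kappa v_i+\eta\le(1+2\kappa\zeta)(a_i+\eta)\le\eta e^{2\kappa(\sigma+\zeta)},$$
and so $a+\zeta\kappa v\in K_{\sigma+\zeta}$.

On $U$ we have $(\tanh t)/t\ge\tanh(3\kappa)/(3\kappa)\ge0.33/\kappa$. Combining this with (5) and (3),
$$\begin{aligned}-\frac d{d\zeta}\Psi(a+\zeta\kappa v)\Big|_{\zeta=0}&\ge0.33\int_U\sum_i\delta_i(t)w_i(t)\,\partial_ig(b(t))\,dt\\&\ge0.33\int_U\big(1-G_a(t)^2\big)\,dt\\&\ge0.33\cdot\frac{15}{16}\cdot\frac1{4\sqrt L}\;>\;\frac1{16\sqrt L}.\end{aligned}$$
For small $\zeta>0$, the pair $(\sigma+\zeta,\,a+\zeta\kappa v)$ therefore contradicts the maximality of $\sigma$. □

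**Theorem 1** *Every monotone $f$ of size $s$ has an algorithm of width $\lceil L\rceil$ that never errs and whose expected number of rounds, on a uniformly random input, is at most*
$$768\sqrt L\,(1+\ln L).$$

**Proof:** The algorithm works in phases. Let $g$ be the restriction of $f$ by the values read so far. If $g$ is constant, output its value. Otherwise draw $J$ from Proposition 2 and read the unread variables in $J$, $\lceil L\rceil$ at a time.

Given the past, the unread variables are uniform and $g$ depends only on them. So each phase lowers $\Phi$ by at least $1/(64\sqrt L)$ in conditional expectation. By (4), the expected number of phases is at most $384\sqrt L(1+\ln L)$. The conditional expected number of rounds in a phase is at most $1+\mathbf E|J|/L\le2$. □

**Remarks:**

1. When the algorithm stops, the values it has read form a certificate for $f(x)$. Fixing its coins suitably makes it deterministic.
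2. Inequality (3) and the biased form of the bound of [OS04] were used together at the critical bias in [OSSS05, Theorem 2.1], to prove query lower bounds for transitive monotone functions. Proposition 2 puts the same pair of tools to an algorithmic use. The way we grow $a$ is borrowed from the continuous greedy method [CCPV11].
3. Limited adaptivity on random inputs has been studied for stochastic submodular cover [AAK19] and for boolean function evaluation [HKLW22]. Those papers compare the cost of restricted strategies with that of fully adaptive ones. We know of no earlier bound showing that monotonicity saves a polynomial factor in rounds for all small decision trees.

## 2 Trading rounds for width

In this section we allow a small error, and all inputs are uniform. We need the logarithmic Sobolev inequality for the cube [Gro75]: every $F\colon\{-1,1\}^m\to\mathbb R$ satisfies
$$\mathbf E\Big[F^2\ln\frac{F^2}{\mathbf E[F^2]}\Big]\le2\sum_{i=1}^m\mathbf E[(\partial_iF)^2].\tag{7}$$
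Together with (2), it shows that if reading all the influential variables leaves much variance, then those variables had a large total influence.

**Proposition 3** *Let $g$ have size $s$, and let $\gamma>0$ and $\beta\ge1$. Put $\tau=\gamma^2e^{-\beta}/L^2$ and $J=\{i:\mathrm{Inf}_i(g)\ge\tau\}$. Then, for uniform $z\in\{-1,1\}^J$,*
$$\sum_{i\in J}\mathrm{Inf}_i(g)\ge\frac\beta2\Big(\mathop{\mathbf E}_z[\mathbf{Var}(g_z)]-2\gamma\Big).$$

**Proof:** For $S\subseteq[n]\setminus J$ let $F_S(z)=\widehat{g_z}(S)$. By Parseval, $\pi_z(S)=F_S(z)^2$ is a probability distribution on such sets $S$. So is its average $\pi=\mathbf E_z[\pi_z]$. Apply (7) to each $F_S$ and sum over $S$. Since $\sum_S\mathbf E[(\partial_iF_S)^2]=\mathrm{Inf}_i(g)$ for $i\in J$, we obtain
$$\mathop{\mathbf E}_z\big[\mathrm{KL}(\pi_z\,\|\,\pi)\big]\le2\sum_{i\in J}\mathrm{Inf}_i(g),\tag{8}$$
where $\mathrm{KL}$ is relative entropy in nats.

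Fix $z$. Let $A=\{i:\mathrm{Inf}_i(g_z)\ge\gamma/L\}$, and let $\mathcal E$ be the family of sets $S$ that meet $A$. We show that $\mathcal E$ distinguishes $\pi_z$ from $\pi$.

The set $A$ is disjoint from $J$, and $|A|\le L^2/\gamma$ because $\mathrm I(g_z)\le L$. Hence
$$\pi(\mathcal E)\le\sum_{i\in A}\mathrm{Inf}_i(g)\le|A|\tau\le\gamma e^{-\beta}.$$

Next let $\varphi$ be $g_z$ averaged over the variables in $A$. Then $\partial_i\varphi=0$ for $i\in A$, while $\mathbf E|\partial_i\varphi|\le\mathrm{Inf}_i(g_z)<\gamma/L$ for $i\notin A$. By (2) and (1),
$$\sum_{S\ne\emptyset,\ S\cap A=\emptyset}\widehat{g_z}(S)^2=\mathbf{Cov}[g_z,\varphi]\le\gamma.$$
Thus $\pi_z(\mathcal E)\ge\mathbf{Var}(g_z)-\gamma$.

The variational formula for relative entropy now gives
$$\mathrm{KL}(\pi_z\,\|\,\pi)\ge\beta\pi_z(\mathcal E)-\ln\big(1+e^\beta\pi(\mathcal E)\big)\ge\beta\big(\mathbf{Var}(g_z)-2\gamma\big).$$
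Average over $z$ and compare with (8). □

**Theorem 2** *Let $f$ have size $s$, let $r\ge1$ be an integer, and let $0<\epsilon<1$. There is a deterministic $r$-round algorithm that evaluates $f$ on a uniformly random input with error probability at most $\epsilon$ and has width at most*
$$\frac{11L^3}{\epsilon^2}\exp\Big(\frac{2\,\mathrm I(f)}{\epsilon r}\Big).$$
*For monotone $f$ the exponent is at most $2\sqrt L/(\epsilon r)$.*

**Proof:** Take $\gamma=\epsilon/2$ and $\beta=1+2\mathrm I(f)/(\epsilon r)$, and define $\tau$ as in Proposition 3. Let $g_0=f$. In round $j$, read the set $J_j$ of variables with influence at least $\tau$ on $g_{j-1}$, and call the resulting restriction $g_j$. After round $r$, output the more likely value of $g_r$. The width is at most $L/\tau=4L^3e^\beta/\epsilon^2$, which is within the stated bound.

Restricting at random preserves, on average, the influence of each unread variable. Therefore
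$$\mathbf E[\mathrm I(g_{j-1})]-\mathbf E[\mathrm I(g_j)]=\mathbf E\sum_{i\in J_j}\mathrm{Inf}_i(g_{j-1})\ge\frac\beta2\big(\mathbf E[\mathbf{Var}(g_j)]-\epsilon\big).$$
The sequence $\mathbf E[\mathbf{Var}(g_j)]$ is nonincreasing. Summing over $j$ gives
$$\mathbf E[\mathbf{Var}(g_r)]\le\epsilon+\frac{2\mathrm I(f)}{\beta r}\le2\epsilon.$$
Given $g_r$, the output is wrong with probability $(1-|\mathbf E[g_r]|)/2\le\mathbf{Var}(g_r)/2$. The last assertion is the bound $\mathrm I(f)\le\sqrt L$ of [OS04]. □

**Remarks:**

1. A one-round algorithm is a junta. So for $r=1$, and apart from the polynomial prefactor, Theorem 2 is Friedgut's theorem [Fri98] for small decision trees. In that case the junta for a monotone $f$ has size $2^{O(\sqrt L)}$ at constant error, as used in [OS04]. Theorem 2 says that $r$ rounds divide the exponent by $r$.
2. Trees that query influential variables one at a time are analyzed using (2) and its relatives in [BLT20, BLQT21]. Their concern is the size of the tree that results. The factor $\beta$ in Proposition 3 is what lets us turn extra width into fewer rounds.

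## 3 Monotone decision trees that need many rounds

Kane [Kan12] showed that a monotone function with a depth-$d$ decision tree can be far from every junta of size $2^{c\sqrt d}$, for some constant $c>0$. He uses the satisfied terms of Talagrand's random DNF [Tal96] to address further variables. His function looks up an address only when exactly one term is satisfied, so iterating it would lose a constant fraction of the inputs at each level. We instead follow all the satisfied terms, which produces a critical branching process.

**Theorem 3** *Let $r,W\ge1$ be integers and let $k=\lceil\log_2(100rW)\rceil$. There are functions of each of the following kinds on which every $r$-round algorithm of width $W$ errs with probability more than $1/4$, for a uniformly random input:*

1. *a monotone function with a decision tree of depth $O(r^2k^2)$;*
2. *a function with a decision tree of depth $rk+1$.*

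**Proof:** We begin with part 1. Arrange $k^2$ bits in $k$ rows of length $k$. A *term* selects one bit from each row, and is satisfied if all the selected bits are $1$. Choose $2^k$ terms independently at random, and let $X$ count those satisfied by a uniform assignment. Whatever the choice, $\mathbf E[X]=1$. Two terms that agree in $j$ rows are both satisfied with probability $2^{j-2k}$, and the average of $2^j$ over the choice of the two terms is $(1+1/k)^k\le e$. So we can fix the terms so that $\mathbf{Var}[X]\le3$.

Let $N$ be the power of two with $4800r\le N<9600r$. Take a forest with $N$ roots at level $0$, in which each vertex at a level below $r$ has $2^k$ children, one for each term. Give each such vertex its own block of $k^2$ variables. Give each vertex at level $r$ its own block of $\log_2N$ variables.

The roots are *alive*. Any other vertex is alive if its parent is alive and its term is satisfied by its parent's block. Let $N_j$ be the number of alive vertices at level $j$. Define $f=1$ if some $N_j$ is at least $2N$, or if some alive vertex at level $r$ has an all-$1$ block. Otherwise $f=-1$.

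The set of alive vertices increases with the input, so $f$ is monotone. To compute $f$, read the blocks of the alive vertices level by level, stopping as soon as some $N_j\ge2N$. This tree has depth at most $2N(rk^2+\log_2N)=O(r^2k^2)$.

Now fix an $r$-round algorithm of width $W$. By averaging we may take it to be deterministic. Call a variable *$j$-hidden* if it belongs to an alive vertex at level $j$ or to a descendant of one. Let $\mathcal F_j$ consist of the values of all variables that are not $j$-hidden. These include all blocks at levels less than $j$, so $\mathcal F_j$ determines which vertices are alive up to level $j$. Given $\mathcal F_j$, the $j$-hidden variables are independent and uniform. Note also that a $(j+1)$-hidden variable is $j$-hidden.

Say that round $j$ is *lucky* if it reads a $j$-hidden variable. By simulating the algorithm one round at a time, we can tell from $\mathcal F_j$ whether any of the first $j$ rounds is lucky. If none is, then $\mathcal F_j$ determines all the answers received, and hence the set read in round $j+1$. Each variable in that set lies at or below at most one vertex of level $j+1$. Given $\mathcal F_j$, that vertex is alive with probability at most $2^{-k}$. So the probability that some round is lucky is at most $rW2^{-k}\le1/100$.

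The sequence $N_j$ is a martingale with $\mathbf E[(N_r-N)^2]=rN\,\mathbf{Var}[X]\le3rN$. By the maximal inequality,
$$\Pr\Big[\max_j|N_j-N|\ge N/4\Big]\le48r/N\le1/100.$$
Thus with probability at least $0.98$ no round is lucky and every $|N_j-N|$ is less than $N/4$. This event is determined by $\mathcal F_r$, and on it the algorithm's output is too. On the same event,
$$\Pr[f=-1\mid\mathcal F_r]=(1-1/N)^{N_r}\in[0.28,\,0.48].$$
The error probability is therefore at least $0.98\cdot0.28>1/4$.

For part 2 use a single root. Give each vertex below level $r$ a block of $k$ variables, which names exactly one of its children, and declare that child alive if the vertex is. Give each vertex at level $r$ one variable, and let $f$ be the variable of the alive one. The bound on lucky rounds holds as before. When no round is lucky, $f$ is unbiased given $\mathcal F_r$, so the error probability is at least $0.99/2$. □

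Theorems 1, 2 and 3 together give the bounds stated in the abstract.

**Theorem 4** *Let $s$ be sufficiently large and let the input be uniformly random.*

1. *Suppose $L^4\le W\le2^{\sqrt L}$. The number of rounds needed at width $W$ for error at most $1/4$, maximized over monotone functions of size $s$, is $\Theta(\sqrt L/\log W)$. Maximized over all functions of size $s$, it is $\Theta(L/\log W)$.*
2. *The expected number of rounds needed at width $\lceil L\rceil$ with no error, maximized over monotone functions of size $s$, is $\Omega(\sqrt L/\log L)$ and $O(\sqrt L\log L)$. Maximized over all functions of size $s$, it is $\Omega(L/\log L)$.*

**Proof:** For the upper bounds in part 1, apply Theorem 2 with $\epsilon=1/4$ and $r=\lceil64M/\ln W\rceil$, where $M=\sqrt L$ in the monotone case and $M=L$ in general. The width is at most $176L^3W^{1/8}$, which is at most $W$ for large $s$.

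For the lower bounds take $r=\lfloor cM/\log_2W\rfloor$, with $c>0$ a small constant. If $r\ge1$ then $k=O(\log W)$, so the corresponding function of Theorem 3 has depth at most $L$. It therefore has size $s$, and it needs more than $r$ rounds. If $r=0$, the function $x_1$ already needs more than $r$ rounds.

The upper bound in part 2 is Theorem 1. An errorless algorithm with $R$ expected rounds can be stopped after $\lfloor4R\rfloor$ rounds at the cost of error at most $1/4$. So the lower bounds follow from part 1 with $W=\lceil L^4\rceil$. □

**Remarks:**

1. The speedup depends on the input being random. Take the tree in part 2 of Theorem 3 and replace each variable by a pair of variables. Read the pairs $(1,-1)$ and $(-1,1)$ as the values $1$ and $-1$. On meeting $(1,1)$ or $(-1,-1)$, stop and output $1$ or $-1$ respectively. Raising a bit that is read either changes the output to $1$ or alters an input whose output was $-1$, so the new function is monotone. Its depth is at most $2(rk+1)$, and it simulates the old function. Hence, on worst-case inputs, monotone functions of size $s$ can need $\Omega(L/\log W)$ rounds at width $W\ge L$.
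2. Multilevel Talagrand functions appear in lower bounds for monotonicity testing [CWX17, CCC+25], where a query evaluates an unknown function at a point. Branching near criticality also underlies the monotone example of [BSW05].
3. Part 2 of Theorem 4 leaves a gap of $O(\log^2L)$ in the monotone case. We also do not know whether $\sqrt L\cdot\mathrm{polylog}(L)$ rounds can always be achieved at width $\sqrt L$. That would keep the total number of variables read close to the sequential bound $L$.
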